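# The Precision Cost of Order Invariance in Smooth Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive neural networks with shared weights process directed acyclic graphs (DAGs) regardless of the order of the children. Bianchini *et al.* showed that they retain the approximation capabilities of positional networks. In this paper, it is shown that they can need exponentially more absolute precision. We construct explicit pairs of $N$-node DAGs, with outdegree two and different unfoldings, which every fixed order-invariant transition function with a bounded, Hölder continuous derivative maps to states at distance at most $2^{-2^{\Omega(N)}}$. For pairs that depend on the network, the bound persists for logistic networks with polynomially bounded weights and hidden layer, and a small multiple of $N$ state units. The doubly exponential order is optimal, and both hypotheses are needed. With three state units, an analytic positional transition keeps all inequivalent inputs $2^{-O(N^4)}$ apart, and so does an order-invariant transition that is only continuously differentiable.**

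***Index Terms*—Directed acyclic graphs, lower bounds, numerical precision, permutation invariance, recursive neural networks.**

## I. Introduction

Directed acyclic graphs describe structured objects compactly, because a part that occurs many times is stored once. *Recursive neural networks* [2] take advantage of this by computing one state per node. In their original form, they read the children of a node in a prescribed order. Bianchini, Gori, and Scarselli [1] removed this requirement by sharing the weights of a sigmoidal network, so that the transition function is both smooth and invariant to permutations of the children. They proved approximation in probability on unordered trees, and they treated a DAG through the tree obtained by unfolding it.

Their proof, like the one for positional trees [3], rests on an injective encoding of the inputs. It does not say how far apart the encoded states are. For DAGs this is a serious question, since a graph with $N$ nodes may unfold to a tree of exponential size. On the other hand, there are only $2^{O(N\log N)}$ such graphs of bounded outdegree, so counting leaves room for an encoding with polynomially many digits.

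Related questions have been studied for message-passing networks. One-dimensional states and analytic activations give injective encodings in exact arithmetic [4], [5], although the separation can be too weak to observe in single precision [5], [8]. Logarithmically many bits suffice for randomized ReLU networks that grow with the graph [6]. For real inputs, differentiable invariant maps fail to be lower Lipschitz [4], [9], and piecewise linear architectures have been designed to avoid this [8].

The closest work is by Davidson and Dym [7]. They build trees whose real features differ by $\varepsilon$, and on which smooth sum-aggregating networks differ by a power of $\varepsilon$ whose exponent is exponential in the depth. Our squaring step uses the same second-order cancellation. Their result concerns $\varepsilon\to0$, and it does not by itself give close states when the labels belong to a fixed finite set.

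In this paper, we show that the collapse occurs on DAGs with a single label. One explicit sequence of pairs works for every fixed invariant transition with a bounded, Hölder continuous derivative. The construction imitates the use of iterated commutators to obtain laws and almost laws in groups [10], [11]. Moreover, we prove that the rate has the right order, and that polynomial precision becomes possible if either invariance or the Hölder condition is dropped. For bounded states, we also determine, up to constant factors, the capacity that a network needs to escape the collapse. Thus, order invariance has a cost different from the factorial number of neurons discussed in [1]. This cost is already present at outdegree two.

Section II fixes the notation and Section III describes the networks under study. Section IV contains the construction and the results, and Section V concludes. The proofs are in the Appendix.

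## II. Notation

All graphs are acyclic, have a supersource, and have outdegree at most two and labels in $\{0,1\}$. A missing child is the empty tree, called *null*. In a directed positional acyclic graph (DPAG) the two child positions are distinguished, whereas in a DAG they are not.

Two graphs are *output-equivalent* if they unfold to the same tree (positional for DPAGs, unordered for DAGs). No recursive network separates such graphs, so we identify a graph with its unfolding. Let $\mathcal D_N$ and $\mathcal P_N$ be the sets of unfoldings of the DAGs and DPAGs with at most $N$ nodes. Both are closed under taking nonempty subtrees. Listing the label and the children of each node gives

$$|\mathcal D_N|\le|\mathcal P_N|\le N\,\bigl(2(N+1)^2\bigr)^N. \tag{1}$$

The *height* of a tree is the number of nodes on a longest path from its root, and $|T|$ is the number of nodes of $T$. We write $[T_1,T_2]$ for the unordered tree with root label $0$ and subtrees $T_1,T_2$.

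A tree with at most $M$ distinct nonempty subtrees belongs to $\mathcal D_{2M}$. In fact, create two nodes for each subtree, and join both to the first copy of one child and to the second copy of the other. Then keep the part reachable from one copy of the root. No multiple arcs arise.

Vectors carry the maximum norm and matrices the induced operator norm. Logarithms are to base two.

## III. Regular Recursive Networks

A recursive network assigns a state $\mathbf X_{null}\in\mathbb R^n$ to the empty tree and computes

$$\mathbf X_v=f(\mathbf X_{v_1},\mathbf X_{v_2},U_v)$$

at a node $v$ with children $v_1,v_2$ and label $U_v$. We write $\mathbf X(G)$ for the state at the supersource of $G$. The output is $g(\mathbf X(G))$, where $g$ is the output function. The transition $f$ is *invariant* if

$$f(\mathbf X_1,\mathbf X_2,U)=f(\mathbf X_2,\mathbf X_1,U). \tag{2}$$

The inputs with at most $N$ nodes are $\mathcal D_N$ for an invariant transition and $\mathcal P_N$ for a positional one. Let $\Delta_N(f)$ be the least distance between the states of two distinct inputs in this set. The *precision* required by $f$ is

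$$\beta_N(f)=\log\frac1{\Delta_N(f)}.$$

*Definition 1:* Let $0<\alpha\le1$ and $\Lambda\ge2$. A transition is *$(\alpha,\Lambda)$-regular* on $N$-node inputs if there is an open convex set $\Omega\subset\mathbb R^n$, containing $\mathbf X_{null}$ and the states of all the inputs with at most $N$ nodes, such that, for each label and all $a,b\in\Omega^2$,

$$\|Df(a)\|\le\Lambda,\qquad \|Df(a)-Df(b)\|\le\Lambda\|a-b\|^\alpha,$$

and if $\|f(\mathbf X_{null},\mathbf X_{null},0)-\mathbf X_{null}\|\le\Lambda$. Here $Df$ is the derivative with respect to the two states. The transition is *bounded* if, in addition, $\|\mathbf X-\mathbf X_{null}\|\le\Lambda$ on $\Omega$. Its *capacity* is

$$\kappa=\frac n\alpha\log\Lambda\ \ge1 .$$

Consider a three-layered perceptron with $q$ hidden units, whose weights and entries of $\mathbf X_{null}$ have modulus at most $W\ge1$. Suppose that the activation and its derivative are Lipschitz, as for the logistic, hyperbolic tangent, softplus, and GELU functions. By the chain rule, the transition is $(1,\Lambda)$-regular for every $N$, with $\Lambda=O(qn^2W^3)$. It is bounded if the activation is bounded. Hence

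$$\kappa=O\bigl(n\log(2qnW)\bigr). \tag{3}$$

This covers the networks with shared weights of [1], which satisfy (2).

## IV. The Precision of Invariant Networks

### A. A Family of Hard DAGs

We use two operations on pairs of trees:

$$\operatorname{sq}(x,y)=\Bigl(\bigl[[x,x],[y,y]\bigr],\ \bigl[[x,y],[x,y]\bigr]\Bigr), \tag{4}$$

$$(x_1,x_2)*(y_1,y_2)=\Bigl(\bigl[[x_1,y_1],[x_2,y_2]\bigr],\ \bigl[[x_1,y_2],[x_2,y_1]\bigr]\Bigr). \tag{5}$$

They create at most five and six new distinct subtrees, respectively.

*Example 1:* Let the states be scalar, and read the trees in (4) in the order written. Suppose that the transition is $aX_1+bX_2$ at the lower level and $a'X_1+b'X_2$ at the upper level. Then the states of the two trees differ by

$$(a'b-ab')\bigl(\mathbf X(x)-\mathbf X(y)\bigr).$$

A positional network can keep this factor away from zero. Invariance forces $a=b$ and $a'=b'$, so the factor vanishes. For a smooth invariant network, only a higher-order term is left.

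Thus, (4) brings close states much closer. It remains to find a close pair without knowing the network. This is the role of (5), whose two trees have close states as soon as *either* argument does.

List all the nonempty unordered trees whose labels are all $0$ as $S_1,S_2,\ldots$, by nondecreasing height. List the pairs $(S_i,S_j)$, $i<j$, as $\Pi_1,\Pi_2,\ldots$, by nondecreasing $j$. Define

$$R_0=\Pi_1,\qquad R_k=\operatorname{sq}(R_{k-1}*\Pi_k). \tag{6}$$

The pairs $\Pi_1,\ldots,\Pi_k$ involve only $S_1,\ldots,S_{k+1}$, and these trees are closed under taking nonempty subtrees. Therefore, for $k\ge1$, the construction of $R_k$ uses at most $(k+1)+11k\le13k$ distinct subtrees. For $N\ge26$ we set

$$(G_N,H_N)=R_{\lfloor N/26\rfloor},$$

so that $G_N,H_N\in\mathcal D_N$.

### B. Theoretical Results

In the following, $c>0$ is a sufficiently small absolute constant. The first theorem concerns the pairs just defined, which do not depend on the network.

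*Theorem 1:* The DAGs $G_N$ and $H_N$ are not output-equivalent. Let $f$ be invariant and $(\alpha,\Lambda)$-regular on $N$-node inputs. Suppose that $\kappa\log(2\kappa)\le c\log N$, or that $f$ is bounded and $\kappa\le c\log N$. Then

$$\|\mathbf X(G_N)-\mathbf X(H_N)\|\le2^{-(1+\alpha)^{cN}}. \tag{7}$$

In particular, every fixed network of [1] with logistic units satisfies (7), with $\alpha=1$, for all large $N$. If the pair may depend on the network, much larger networks are affected.

*Theorem 2:* Let $f$ be invariant and $(\alpha,\Lambda)$-regular on $N$-node inputs. Suppose that $\kappa\le cN$, or that $f$ is bounded and $\kappa\le cN\log N$. Then

$$\beta_N(f)\ge(1+\alpha)^{cN}.$$

These bounds limit the approximation of one simple function. Let $t(G)=1$ if the two children of the supersource have the same unfolding, and let $t(G)=0$ otherwise.

*Corollary 1:* Under the hypotheses of Theorem 2, if $|g(\mathbf X(G))-t(G)|\le1/4$ on $\mathcal D_N$, then the Lipschitz constant of $g$ is at least $\frac12\,2^{(1+\alpha)^{cN}}$. Under the hypotheses of Theorem 1, the same follows from accuracy $1/4$ on $G_N$ and $H_N$ alone.

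For instance, take a logistic transition with shared weights and $q,W\le N^a$. By (3), there is $c_a>0$ such that the corollary applies whenever $n\le c_aN$ and $N$ is large. A three-layered logistic output network must then have a doubly exponential weight or a doubly exponential number of hidden units.

The next theorem shows that the rate has the right order and that both assumptions on $f$ matter.

*Theorem 3:* There are an absolute constant $\Lambda_0$ and transitions with $n=3$, independent of $N$, with the following properties.

1. For each $\alpha\in(0,1]$, there is an invariant, bounded, $(\alpha,\Lambda_0)$-regular transition with $\beta_N=O(N^4(1+\alpha)^N)$.
2. There is a positional, real analytic, bounded, $(1,\Lambda_0)$-regular transition with $\beta_N=O(N^4)$.
3. There is an invariant, continuously differentiable transition, with bounded states and bounded derivative, with $\beta_N=O(N^4)$.

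Moreover, for each $N$, the bounds in 1), with $\alpha=1$, and in 2) are attained by three-layered logistic networks with $n=3$ and $O(N^7)$ hidden units. These networks are bounded and $(1,\Lambda_0)$-regular on $N$-node inputs. Their weights depend on $N$, and in case 1) they are shared as in [1].

Finally, for bounded transitions and $\alpha=1$, the two thresholds on the capacity are optimal up to constant factors.

*Theorem 4:* Let $N\ge2$. There is an invariant, bounded, $(1,\Lambda)$-regular transition with $n=1$, $\kappa=O(N\log N)$, and $\beta_N=O(N\log N)$. For any two distinct elements of $\mathcal D_N$, there is such a transition with $\kappa=O(\log N)$ that keeps their states at least $1/(2N+1)$ apart.

### C. Some Remarks

The results do not contradict the approximation theorem of [1], which puts no bound on the weights. They show that, for smooth transitions of limited capacity, it has no version with polynomial precision on DAGs. The positional model has one. By Theorem 3 and Lipschitz extension, every function $\mathcal P_N\to[0,1]$, whether order-invariant or not, is realized with three state units and an output function whose Lipschitz constant is $2^{O(N^4)}$.

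In [1], weight sharing is preferred to sorting the children because sorting by labels is unstable under noise. Theorems 1 and 2 expose a cost on the smooth side of this choice. The proof of Theorem 3 also gives precision $O(N^4)$ for a Lipschitz transition that uses the minimum and the maximum of one state component (take $\psi(\tau)=\tau$ in Appendix C).

The lower bounds extend to any larger maximal outdegree, by leaving the other positions null. They do not cover nondifferentiable transitions. They concern absolute distances between exact states, which govern the tolerance to additive noise and the slope of the output function. No claim is made about floating-point formats with very long exponents.

## V. Conclusion

For each fixed Hölder exponent, the best precision of a fixed regular invariant recursive network on $N$-node DAGs of outdegree two is $2^{\Theta(N)}$ bits. One explicit family of pairs forces this precision for all such networks. Polynomially many bits suffice for suitable positional transitions and for suitable invariant transitions that are only continuously differentiable.

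The constant in the exponent is not determined, and the bound $O(N^4)$ has not been optimized. It is also open whether a positional logistic network with a fixed number of hidden units and fixed weights can achieve polynomial precision for all $N$.

## Appendix

### A. Proof of Theorem 1

For a pair $P=(x,y)$ of trees, let $\operatorname{gap}(P)=\|\mathbf X(x)-\mathbf X(y)\|$. We omit the label $0$ from $f$ and set

$$\lambda=\Lambda^{9/\alpha}.$$

Since $\Omega$ is convex, $f$ is $\Lambda$-Lipschitz on $\Omega^2$, and

$$\|f(b)-f(a)-Df(a)(b-a)\|\le\Lambda\|b-a\|^{1+\alpha}\qquad(a,b\in\Omega^2). \tag{8}$$

*Lemma 1:* If each of the pairs $P,P'$ consists of two distinct trees, then so do $\operatorname{sq}P$ and $P*P'$. If all the trees involved are in $\mathcal D_N$, then

$$\operatorname{gap}(\operatorname{sq}P)\le\Lambda^5\operatorname{gap}(P)^{1+\alpha}, \tag{9}$$

$$\operatorname{gap}(P*P')\le\Lambda^2\min\{\operatorname{gap}(P),\operatorname{gap}(P')\}. \tag{10}$$

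*Proof:* In (4), the root of the first tree has two different subtrees, and the root of the second has two equal ones. Hence the two trees differ, and $t$ takes the values $0$ and $1$ on them. Equality of the two trees in (5) would require $[x_1,y_1]=[x_1,y_2]$ or $[x_1,y_1]=[x_2,y_1]$. This gives $y_1=y_2$ or $x_1=x_2$, which is excluded.

From now on, the same letter denotes a tree and its state. Let $\delta=\|x-y\|$ and

$$p=f(x,x),\qquad p'=f(y,y),\qquad r=f(x,y).$$

By (2), the two partial derivatives of $f$ coincide at every point of the diagonal. Call their common value $A$ at $(x,x)$ and $B$ at $(r,r)$. By (8),

$$p'=p+2A(y-x)+E_1,\qquad r=p+A(y-x)+E_2,$$

with $\|E_1\|,\|E_2\|\le\Lambda\delta^{1+\alpha}$. Thus $\|p+p'-2r\|\le3\Lambda\delta^{1+\alpha}$. Moreover, $\|p-r\|$ and $\|p'-r\|$ are at most $\Lambda\delta$. Applying (8) at $(r,r)$,

$$\begin{aligned}\|f(p,p')-f(r,r)\|&\le\|B(p+p'-2r)\|+\Lambda(\Lambda\delta)^{1+\alpha}\\&\le(3\Lambda^2+\Lambda^3)\,\delta^{1+\alpha}\le\Lambda^5\delta^{1+\alpha},\end{aligned}$$

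which is (9).

The state of the first tree in (5) is $f(f(x_1,y_1),f(x_2,y_2))$. By (2), the state of the second can be written in two ways:

$$f(f(x_1,y_2),f(x_2,y_1))=f(f(x_2,y_1),f(x_1,y_2)).$$

Comparing with the left side gives the bound $\Lambda^2\|y_1-y_2\|$. Comparing with the right side gives $\Lambda^2\|x_1-x_2\|$. This proves (10). □

*Lemma 2:* Among more than $2^{\kappa(h+13)}$ trees of $\mathcal D_N$ with all labels $0$ and height at most $h$, two have gap at most $1/(2\lambda)$. If $f$ is bounded, more than $2^{13\kappa}$ trees suffice, whatever their heights.

*Proof:* By induction on the height, the states are within $\Lambda+\cdots+\Lambda^h\le\Lambda^{h+1}$ of $\mathbf X_{null}$. They lie in a cube that can be divided into at most

$$\lceil4\lambda\Lambda^{h+1}\rceil^n\le\Lambda^{n(h+4+9/\alpha)}\le2^{\kappa(h+13)}$$

cells of side at most $1/(2\lambda)$. Two states share a cell. In the bounded case, the same count holds with $h=0$. □

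Let $\nu_h$ be the number of unordered trees with all labels $0$ and height at most $h$, including null. Then $\nu_2=4$ and $\nu_{h+1}=1+\nu_h(\nu_h+1)/2\ge\nu_h^2/2$. Hence $\nu_h\ge2\cdot2^{2^{h-2}}$ for $h\ge2$, and

$$S_j\text{ has height at most }h\quad\text{whenever }j\le2^{2^{h-2}}. \tag{11}$$

We can now prove the theorem. By Lemma 1 and induction, the two trees of each $R_k$ are distinct.

In the bounded case, put $Q=\lfloor2^{13\kappa}\rfloor+1$. Otherwise, let $h\ge2$ be the least integer with $2^{h-2}>\kappa(h+13)$, and put $Q=2^{2^{h-2}}$. By minimality, $h=O(\log2\kappa)$ and $\log Q\le2\kappa(h+12)=O(\kappa\log2\kappa)$.

Let $K=\lfloor N/26\rfloor$. Since $\kappa\ge1$, the hypothesis forces $N\ge2^{1/c}$. For small enough $c$, it therefore gives $Q^2\le\sqrt N\le K/2$ in both cases. In particular, $S_1,\ldots,S_Q\in\mathcal D_N$. By Lemma 2 and (11), two of these trees have gap at most $1/(2\lambda)$. So there is $k_0\le K/2$ with

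$$\lambda\operatorname{gap}(\Pi_{k_0})\le\tfrac12 .$$

Put $e_k=\lambda\operatorname{gap}(R_k)$. Since $\Lambda^5\Lambda^{2(1+\alpha)}\le\Lambda^9=\lambda^\alpha$, inequalities (9) and (10) give

$$e_k\le\min\{e_{k-1},\ \lambda\operatorname{gap}(\Pi_k)\}^{1+\alpha}\qquad(1\le k\le K).$$

Using the second term at $k=k_0$ and the first term afterwards, we obtain

$$\operatorname{gap}(R_K)\le e_K\le2^{-(1+\alpha)^{K-k_0+1}}.$$

Since $K-k_0+1\ge K/2\ge N/104$, (7) follows. □

### B. Proof of Theorem 2 and Corollary 1

Again, the hypothesis forces $N$ to be large when $c$ is small. Let $r$ be the largest power of two with $22r\le N$, so that $r>N/44$.

There are at least $r^2$ distinct trees $[S_i,S_j]$ with $i<j\le2r$. For each set of $r$ of them, form a complete binary tree, with labels $0$, that has these trees as its subtrees at depth $\log r$. The set can be read back from the resulting tree. Hence we obtain at least $\binom{r^2}{r}\ge r^r$ distinct trees. Any two of them together have at most $6r$ distinct nonempty subtrees. By (11), the height of $S_{2r}$ is at most $\log r+2$, so their heights are at most $2\log r+3$.

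For small $c$, the hypothesis gives $r\log r>\kappa(2\log r+16)$, or $r\log r>13\kappa$ in the bounded case. By Lemma 2, two of the trees form a pair $P$ with $\lambda\operatorname{gap}(P)\le1/2$.

Apply $\operatorname{sq}$ to $P$ a total of $r$ times. At most $11r$ distinct subtrees occur, so all the trees remain in $\mathcal D_N$. By (9), each application raises $\lambda\cdot\operatorname{gap}$ at least to the power $1+\alpha$. The final pair consists of distinct trees and has gap at most $2^{-(1+\alpha)^r}$. This proves Theorem 2.

Both this pair and $(G_N,H_N)$ are values of $\operatorname{sq}$, so $t$ equals $0$ on the first member and $1$ on the second. The two outputs must then differ by at least $1/2$, which proves Corollary 1. □

### C. Proof of Theorem 3

The construction adapts polynomial fingerprinting of trees [12], in which independent variables are used at different levels. Here the variables are values of a random analytic function, and a rotation selects them. The proof has five steps.

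*1) The transitions.* Write a state as $(z,w)\in\mathbb C\times\mathbb R$, and let $\mathbf X_{null}=(1,0)$ and $\zeta=e^{2\pi\mathrm i\sqrt2}$. Let $\xi_{ik}$, for $1\le i\le4$ and $k\ge0$, be independent and uniformly distributed in the unit disc. Define

$$A_i(z)=\sum_{k\ge0}2^{-k-4}\xi_{ik}z^k,\qquad a_i=\operatorname{Re}A_i .$$

The transition maps $(z_1,w_1)$, $(z_2,w_2)$, and $U$ to

$$z=\zeta z_1z_2,\qquad w=\sum_{i=1}^4a_i(z)\,\phi_i . \tag{12}$$

In case 2), $\phi=(1,U,w_1,w_2)$, and we put $\psi(\tau)=\tau$ for later use. In the invariant cases,

$$\phi=\bigl(1,\ U,\ w_1+w_2,\ \psi(|w_1-w_2|)\bigr),$$

where

$$\psi(\tau)=\tau^{1+\alpha}\ \text{ in case 1)},\qquad\psi(\tau)=\int_0^\tau\frac{ds}{\log(2+1/s)}\ \text{ in case 3)}.$$

Each $\psi$ is increasing and convex, with $\psi(0)=0$, $\psi(2)\le4$, and $\psi(\tau)\le\tau$ on $[0,1]$. Convexity gives

$$|\psi(\tau)-\psi(\tau')|\ge\psi(|\tau-\tau'|). \tag{13}$$

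On the unit circle, $|A_i|\le1/8$. By induction, every tree has $z(T)=\zeta^{|T|}$ and $|w(T)|\le1$.

Take $\Omega=\{|z|<6/5\}\times(-2,2)$. On $\Omega^2$ we have $|\zeta z_1z_2|<3/2$, so the functions $a_i(\zeta z_1z_2)$ are analytic, with first and second derivatives bounded independently of the $\xi_{ik}$. This gives the stated regularity in cases 1) and 2). In case 3), $\psi'$ is continuous and bounded, with $\psi'(0)=0$, so the transition is continuously differentiable with a bounded derivative.

*2) A density bound.* For integers $j\ge1$, the distance from $j\sqrt2$ to the nearest integer $l$ is $|2j^2-l^2|/(j\sqrt2+l)\ge1/(4j)$. Hence $|\zeta^j-1|\ge1/j$.

Let $s_1,\ldots,s_M$ be distinct integers in $[1,2^N]$, with $M\le2N$. The points $\zeta^{s_j}$ are at mutual distance at least $2^{-N}$. Condition on the $\xi_{ik}$ with $k\ge M$. The map

$$(\xi_{i0},\ldots,\xi_{i,M-1})\mapsto\bigl(A_i(\zeta^{s_1}),\ldots,A_i(\zeta^{s_M})\bigr)$$

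is complex affine. By the Vandermonde formula, its real Jacobian is

$$\prod_{j<l}|\zeta^{s_j}-\zeta^{s_l}|^2\prod_{k<M}4^{-k-4}\ge2^{-O(N^3)}.$$

The imaginary parts range over intervals of length $1/4$ and can be integrated out. Therefore, the $4M$ real variables $a_i(\zeta^{s_j})$ have a joint density bounded by $2^{O(N^3)}$ on $[-1/8,1/8]^{4M}$.

*3) Choice of the coefficients.* Let $T\ne T'$ be inputs with at most $N$ nodes, or null, with $|T|\ge|T'|$. Write $\phi(T)$ for the vector $\phi$ at the root of $T$, and put

$$\Phi=\begin{cases}\phi(T)-\phi(T'),&|T|=|T'|,\\ \phi(T),&|T|>|T'|.\end{cases}$$

The nonempty subtrees of $T$ and $T'$ have at most $2N$ different sizes $s_j$, all below $2^N$. The number $w(T)-w(T')$ is a function of the variables $a_i(\zeta^{s_j})$. It has the form

$$\sum_{i=1}^4a_i(\zeta^{|T|})\,\Phi_i+E,$$

where $\Phi$ and $E$ depend only on the variables with $s_j<|T|$.

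Fix those variables and consider a coordinate $i$ with $|\Phi_i|=\|\Phi\|$. For given values of the other three coefficients, the inequality $|w(T)-w(T')|<\eta\|\Phi\|$ confines $a_i(\zeta^{|T|})$ to an interval of length at most $2\eta$. By Fubini's theorem and step 2), this inequality has probability at most $\eta\,2^{O(N^3)}$.

Put $\eta_N=2^{-CN^3}$. For a large absolute constant $C$, (1) shows that these probabilities, summed over all $N$ and all pairs, total less than one. We may therefore fix the coefficients so that, for every $N$ and every such pair,

$$|w(T)-w(T')|\ge\eta_N\|\Phi\|. \tag{14}$$

*4) Separation.* Fix $N$, and define $\delta_0=1$ and $\delta_{h+1}=\eta_N\psi(\delta_h)$. We claim that the values of $w$ on distinct inputs of height at most $h$, including null, are at least $\delta_h$ apart. For $h=0$ there is nothing to prove. Let $T\ne T'$ have height at most $h+1$. By (14), it suffices to show that $\|\Phi\|\ge\psi(\delta_h)$.

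If the sizes or the root labels differ, then $\|\Phi\|\ge1$. Otherwise, the children differ. In the positional case, they differ in some position, and $\|\Phi\|\ge\delta_h$.

In the invariant cases, the two multisets of children differ. By the induction hypothesis, either the smaller or the larger of their $w$ values differs by at least $\delta_h$ between $T$ and $T'$. These values are $(w_1+w_2\mp|w_1-w_2|)/2$. Hence $w_1+w_2$ or $|w_1-w_2|$ differs by at least $\delta_h$. By (13), $\|\Phi\|\ge\psi(\delta_h)$, and the claim follows.

All inputs have height at most $N$, so $\beta_N\le b_N$, where $b_h=\log(1/\delta_h)$. In case 1),

$$b_{h+1}=(1+\alpha)b_h+CN^3,$$

and in case 2), $b_{h+1}=b_h+CN^3$. In case 3), the bound $\psi(\tau)\ge\tau/(2\log(2+2/\tau))$ gives

$$b_{h+1}\le b_h+CN^3+1+\log(b_h+2).$$

These recurrences yield $b_N=O(N^4(1+\alpha)^N)$ in case 1), and $b_N=O(N^4)$ in the other two cases.

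*5) Logistic networks.* For a fixed $N$, steps 1)–4) remain valid when the series $A_i$ are truncated to $k<2N$. In case 2), and in case 1) with $\alpha=1$, the transition is then a polynomial map of degree $d=O(N)$ in seven real variables $x$.

We use the standard finite difference argument [13]. Choose $b$ at which no derivative of the logistic function $\sigma$ vanishes. For every multi-index $\gamma$,

$$\partial_\theta^\gamma\,\sigma(\theta\cdot x+b)\big|_{\theta=0}=\sigma^{(|\gamma|)}(b)\,x^\gamma .$$

As $\varepsilon\to0$, the difference quotients on the grid $\theta\in\varepsilon\{0,\ldots,d\}^7$ converge to these monomials for $|\gamma|\le d$. The convergence is uniform on compact sets, together with the first two derivatives in $x$. Thus, $(d+1)^7$ hidden units approximate the transition arbitrarily well in the $C^2$ norm on $\Omega^2\times[0,1]$. In case 1), we average the network with its copy having the two children exchanged, which gives the architecture of [1].

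There are finitely many inputs, and their states converge with the approximation. For small $\varepsilon$, they stay in $\Omega$ and keep at least half of their separation. The regularity bounds also persist, after enlarging $\Lambda_0$. □

### D. Proof of Theorem 4

Let $\mathcal F$ be a set of $M\ge2$ unordered trees that contains null and is closed under taking subtrees. Number its elements $0,\ldots,M-1$, with null first. Let $\chi:\mathbb R\to[0,1]$ be a smooth function supported in $(-1/2,1/2)$, with $\chi(0)=1$. Put $\mathbf X_{null}=0$ and

$$f(X_1,X_2,U)=\frac1M\sum_{i,j=0}^{M-1}l_{ijU}\,\chi(MX_1-i)\,\chi(MX_2-j).$$

Here $l_{ijU}$ is the number of the tree with root label $U$ and subtrees $i,j$ if this tree is in $\mathcal F$, and it is $0$ otherwise.

The transition is invariant. Its terms have disjoint supports, so it takes values in $[0,1)$ and is bounded and $(1,O(M^2))$-regular. By induction, tree number $l$ has state $l/M$. Hence the elements of $\mathcal F$ are separated by at least $1/M$, with $\kappa=O(\log M)$.

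For the first assertion, take $\mathcal F=\mathcal D_N\cup\{\text{null}\}$ and use (1). For the second, take all the subtrees of the two given inputs, so that $M\le2N+1$. □

## References

[1] M. Bianchini, M. Gori, and F. Scarselli, "Processing directed acyclic graphs with recursive neural networks," *IEEE Trans. Neural Networks*, vol. 12, no. 6, pp. 1464–1470, 2001.

[2] P. Frasconi, M. Gori, and A. Sperduti, "A general framework for adaptive processing of data structures," *IEEE Trans. Neural Networks*, vol. 9, pp. 768–786, 1998.

[3] B. Hammer, "Approximation capabilities of folding networks," in *Proc. ESANN*, 1999, pp. 33–38.

[4] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023.

[5] C. Bravo, A. Kozachinskiy, and C. Rojas, "On dimensionality of feature vectors in MPNNs," in *Proc. ICML*, 2024.

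[6] A. Aamand *et al.*, "Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks," in *Proc. NeurIPS*, 2022.

[7] Y. Davidson and N. Dym, "On the Hölder stability of multiset and graph neural networks," in *Proc. ICLR*, 2025.

[8] Y. Sverdlov, Y. Davidson, N. Dym, and T. Amir, "FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network," arXiv:2410.09118.

[9] J. Cahill, J. W. Iverson, and D. G. Mixon, "Towards a bilipschitz invariant theory," *Appl. Comput. Harmon. Anal.*, vol. 72, 2024.

[10] A. Thom, "Convergent sequences in discrete groups," *Canad. Math. Bull.*, vol. 56, pp. 424–433, 2013.

[11] G. Kozma and A. Thom, "Divisibility and laws in finite simple groups," *Math. Ann.*, vol. 364, pp. 79–95, 2016.

[12] R. Motwani and P. Raghavan, *Randomized Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 1995, ch. 7.

[13] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.
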